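\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{fullpage}
\usepackage{hyperref}
\numberwithin{equation}{section}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newtheorem{problem}{Problem}

\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\newcommand{\n}{\overline}
\newcommand{\leads}{\rightsquigarrow}
\DeclareMathOperator{\inj}{inj}
\DeclareMathOperator{\Po}{Po}

\title{The birth of the contradictory component in an arbitrary geometry:\\
the critical window of inhomogeneous random 2-SAT}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the location and the width of the critical window for every random
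2-SAT model in which clauses arrive independently and the four clauses on a pair
of variables have the same rate. The rates are otherwise arbitrary. The answer
is given by one power series $\Phi$, built from the resolvent of the matrix of
rates. The probability of unsatisfiability is within absolute constant factors
of $\min(1,\Phi)$. The transition has relative width $O(w)$, where $w\to0$, if
and only if $\Phi$ decays on the scale $w$ below the point where it equals $1$.
This in turn holds if and only if, at that point, there is with high probability
no unsatisfiable subformula of size $o(1/w)$. The window is the one in which the
random multigraph with the same rates acquires a component with two
edge-disjoint cycles, and on $n$ variables its order is never smaller than
$n^{-1/3}$. When $\Phi$ is bounded and an explicit error term vanishes, the
contradictory components have excess one and their number is asymptotically
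Poisson with mean $\Phi/16$. For spread-out models on tori this gives critical
exponents different from the classical one.

\medskip
\noindent\textbf{keywords.} 2-SAT, critical window, inhomogeneous random graphs,
contradictory component, kernels, generating functions
\end{abstract}

\section{Introduction}

\subsection{Phase transitions and their windows}

A phase transition in a random discrete structure is usually understood in three
stages. One locates the threshold, then finds the width of the window around it,
and finally describes what is born inside the window. For random graphs, the
classical account of the last stage is due to Janson, Knuth, \L uczak and
Pittel~\cite{JKLP}. For random digraphs, the window was found by \L uczak and
Seierstad~\cite{LS}.

Uniform random 2-SAT has now passed through all three stages. Chv\'atal and
Reed~\cite{CR} and Goerdt~\cite{Goerdt} placed the threshold at one clause per
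variable. Bollob\'as, Borgs, Chayes, Kim and Wilson~\cite{BBCKW} showed that the
window has width $n^{-1/3}$. Kim~\cite{Kim} proved that a formula with $n$
variables and $n(1+\mu n^{-1/3})$ clauses satisfies
\begin{equation}\label{eq:kim}
 \PP(\text{unsatisfiable})\sim\frac1{16|\mu|^3}
 \qquad\text{as }\mu\to-\infty,\quad |\mu|=o(n^{1/3}).
\end{equation}
Dovgal~\cite{Dovgal} introduced the excess of a contradictory component, showed
that its kernel is typically cubic in the subcritical phase, and identified
$1/16$ as the weight of the only cubic kernel of excess one. Following the exact
enumeration in~\cite{DPR}, Ravelomanana~\cite{Rav} recently obtained the limiting
probability of satisfiability throughout the window.

The guiding question of~\cite{Dovgal} is whether the transitions of 2-SAT and of
random graphs are structurally similar. In the uniform model one can compute
both sides and compare. A more demanding test is to let the variables have
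unequal frequencies, form communities, or interact only at short distances, and
to ask whether the two transitions still move together.

For such models the literature mainly concerns the first stage. Thresholds have
been located for prescribed literal degrees by Cooper, Frieze and
Sorkin~\cite{CFS}, for communities by Barak-Pelleg and Berend~\cite{BB}, and for
a graphon model by Hladk\'y and Savick\'y~\cite{HS}. Bradonji\'c and
Perkins~\cite{BP} studied models with randomly positioned literals. Friedrich and
Rothenberger~\cite{FR} proved a dichotomy between sharp and coarse thresholds
when the weight of a clause is a product of weights of its variables.
Friedgut's theorem~\cite{Friedgut} attributes coarse thresholds to small
witnesses, but it requires symmetry and does not give the order of the window.

We carry out the second stage for arbitrary rates with unbiased signs, and the
third stage under explicit additional conditions. Below the threshold, the
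enumeration of kernels is replaced by inequalities between positive semidefinite
matrices. They show that the kernels of excess one control those of excess two
in every geometry. Above the threshold these generating functions diverge. There
we pass from formulae to multigraphs and use a packing argument.

\subsection{Definitions}

\begin{definition}[The model]
A \emph{rate matrix} is a nonzero symmetric $n\times n$ matrix
$\Lambda=(\lambda_{uv})$ with nonnegative entries and zero diagonal. For every
pair $u<v$, each of the four clauses on the variables $x_u,x_v$ arrives at the
times of an independent Poisson process of rate $\lambda_{uv}/2$. The formula
$F_t$ consists of the clauses that have arrived by time $t$, with repeated
arrivals counted as different clauses. We write $\tau$ for the first time at
which $F_t$ is unsatisfiable.

Similarly, $\Gamma_t$ is the multigraph on $\{1,\dots,n\}$ in which edges $uv$
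arrive at rate $\lambda_{uv}$. A connected multigraph is \emph{rich} if it
contains two edge-disjoint cycles, where two parallel edges count as a cycle. We
write $\sigma$ for the first time at which $\Gamma_t$ has a rich component.
\end{definition}

Up to repetitions, this covers every model in which each clause on $x_u,x_v$ is
present independently with a probability $p_{uv}<1$. The uniform model is
$\lambda_{uv}=1/(n-1)$, and then $t$ is the expected number of clauses per
variable.

\begin{definition}[Cores and dumbbells]
The \emph{excess} of a multigraph is its number of edges minus its number of
vertices. A \emph{core} is a connected loopless multigraph with minimum degree at
least two. In a core of excess $r\ge1$, the vertices of degree at least three are
the \emph{branch vertices}. They cut the core into paths called \emph{threads},
and a thread is \emph{closed} if its ends coincide. There are at most $2r$ branch
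vertices and at most $3r$ threads. Replacing each thread by one edge gives the
\emph{kernel}.

A core of excess one is either a \emph{theta}, with three threads between two
vertices, or a \emph{dumbbell} $H_{a,b,c}$, with cycles of lengths $a,b\ge2$
joined by a path of length $c\ge0$. The kernel of a dumbbell is cubic exactly
when $c\ge1$.
\end{definition}

\begin{definition}[Contradictory components]
The \emph{implication digraph} of a formula has the arcs $\n a\to b$ and
$\n b\to a$ for each clause $(a\lor b)$. We write $a\leads b$ for a directed
path. A strongly connected component containing a literal and its negation is a
\emph{contradictory component}. It is closed under negation, and we identify it
with the set of clauses whose arcs it contains. A formula is unsatisfiable
exactly when it has such a component~\cite{APT}. The \emph{graph} of a set of
clauses has a vertex for each variable that occurs and an edge for each clause.
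The excess and kernel of a set of clauses are those of its graph.
\end{definition}

\begin{definition}[The dumbbell series]
Let $\|\cdot\|$ denote the operator norm. For $0<t<1/\|\Lambda\|$, put
\begin{equation}\label{eq:Phi}
 Q=(I-t\Lambda)^{-1},\qquad g_u=Q_{uu}-1,\qquad
 \Phi(t)=\sum_{u,v}g_uQ_{uv}g_v=\sum_{k\ge4}\Phi_kt^k .
\end{equation}
For $t\ge1/\|\Lambda\|$, put $\Phi(t)=\infty$. The coefficients $\Phi_k$ are
nonnegative, and $\Phi_4=\sum_u(\sum_v\lambda_{uv}^2)^2$. Since $\|\Lambda\|$ is
an eigenvalue of $\Lambda$ and $\Phi\ge\sum_ug_u^2$, the function $\Phi$
increases continuously from $0$ to $\infty$. The \emph{critical time} $t_*$ is
defined by $\Phi(t_*)=1$.
\end{definition}

In asymptotic statements we are given a rate matrix for each $n$, with no
relation assumed between different values of $n$. We write $f\asymp h$ if
$f=O(h)$ and $h=O(f)$.

\begin{definition}[Width of the window]
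A positive sequence $w_n\to0$ is a \emph{width} for $\tau$ if there are
\emph{centres} $a_n>0$ such that $\log(\tau/a_n)/w_n$ is tight. The threshold is
\emph{sharp} if a width exists. The window has \emph{order} $w_n$ if $w_n$ is a
width and no sequence $o(w_n)$ is. The same terms apply to $\sigma$.
\end{definition}

\subsection{Results and structure of the paper}

Section~\ref{sec:comb} contains the combinatorial comparison between formulae and
multigraphs. Section~\ref{sec:gf} bounds the generating function of the cores of
excess two.

The main results are proved in Section~\ref{sec:asymp}. They hold for all rate
matrices. Theorem~\ref{thm:poisson} describes the contradictory components when
$\Phi(t)$ is bounded, and gives the approximation
$\PP(F_t\text{ is satisfiable})\approx e^{-\Phi(t)/16}$ with an explicit error
term. Theorem~\ref{thm:order} states that
\[
 \PP(\tau\le t)\asymp\min(1,\Phi(t))\asymp\PP(\sigma\le t)
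\]
for all $t$, with absolute constants. Our principal result is
Theorem~\ref{thm:window}. It states that a sequence $w_n\to0$ is a width for
$\tau$ exactly when
\[
 \Phi\big(t_*e^{-K_nw_n}\big)\to0\qquad\text{whenever }K_n\to\infty,
\]
and that $t_*$ is then a centre. The same condition characterises the widths for
$\sigma$, and the absence of contradictions of size $o(1/w_n)$ at time $t_*$. We
deduce that no rates give a window of order smaller than $n^{-1/3}$, and we
compute the window for transitive rates, tori and product rates in their sharp
regimes. Section~\ref{sec:open} lists what remains open.

\section{Contradictory components and multigraphs}\label{sec:comb}

\subsection{Components of small excess}

A \emph{knot} is a nonempty set of clauses whose graph is connected and in which
every variable that occurs does so with both signs. The graph of a knot is a
core, and every contradictory component is an unsatisfiable knot. The next two
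lemmas are variants of the bicycle argument of~\cite{CR} and of the
classification in~\cite{Dovgal}.

\begin{lemma}[Growing a knot]\label{lem:grow}
If $K\subsetneq K'$ are knots, then $K$ is contained in a knot $K''\subseteq K'$
whose excess is larger by exactly one. The same holds for cores. Moreover, every
knot of excess at least two contains a knot of excess exactly two.
\end{lemma}

\begin{proof}
Add to $K$ a clause of $K'\setminus K$ that shares a variable with $K$. Whenever
the last added clause introduces a new variable, add a clause of $K'$ containing
the opposite literal of that variable. Stop at the first clause that introduces
no new variable. The excess has grown by one, and every new variable occurs with
both signs. For cores, follow the same procedure without signs.

For the last statement it suffices to find a knot of excess zero or one inside
the given knot. Run the procedure starting from one variable $x$ and no clauses.
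The result has excess zero, and only $x$ can occur with a single sign. If it
does, run the procedure again, starting with a clause that contains the missing
literal.
\end{proof}

\begin{lemma}[Excess one]\label{lem:one}
The graph of an unsatisfiable knot of excess at most one is a dumbbell. A
dumbbell with $k$ edges has exactly $2^{k-1}$ sign patterns that make it an
unsatisfiable knot; we call these knots \emph{contradictory dumbbells}. If a
formula has no knot of excess two, its contradictory components are precisely its
contradictory dumbbells.
\end{lemma}

\begin{proof}
A knot of excess zero is a cycle of implications on distinct variables, so it is
satisfiable. In any other knot, resolving away the variables of degree two
preserves satisfiability and unsatisfiability, and turns each thread into one
clause on its end literals. A theta becomes three clauses on two distinct
variables, which are satisfiable.

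In a dumbbell, each closed thread becomes a tautology or a unit clause. The
result is unsatisfiable exactly when we obtain two unit clauses $(a)$ and $(b)$,
and either the connecting path becomes $(\n a\lor\n b)$, or the path has length
zero and $b=\n a$. This leaves two choices of signs at each of the $k-1$
vertices.

Every literal of a contradictory dumbbell lies on a closed walk
$\n a\leads a\leads\n b\leads b\leads\n a$. The dumbbell is therefore contained
in a contradictory component. If there is no knot of excess two, then by
Lemma~\ref{lem:grow} every contradictory component has excess at most one, and so
is a contradictory dumbbell. No dumbbell properly contains another, and the last
statement follows.
\end{proof}

\subsection{From disjoint cycles to contradictions}

Let $\nu(\Gamma)$ be the largest number of pairwise edge-disjoint rich subgraphs
of a multigraph $\Gamma$.

A family $\mathcal A\subseteq\{0,1\}^E$ \emph{shatters} a set $S\subseteq E$ if
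every element of $\{0,1\}^S$ is the restriction of an element of $\mathcal A$.
Pajor's lemma~\cite{Pajor}, \cite[Theorem~5]{KM} states that $\mathcal A$
shatters at least $|\mathcal A|$ sets. Kozma and Moran~\cite{KM} used it to
compare orientations with subgraphs, in the spirit of McDiarmid~\cite{McD}. We
apply their idea to the signs of clauses. Which graphs can carry an unsatisfiable
formula at all was studied by Karve and Hirani~\cite{KH}.

\begin{lemma}\label{lem:shatter}
For every rate matrix and every $t>0$,
\[
 \PP(F_t\text{ is satisfiable})\le\EE\,(3/4)^{\nu(\Gamma_t)}.
\]
\end{lemma}

\begin{proof}
Call a clause \emph{twisted} if its two literals have the same sign. Condition on
the edge set $E$ of the graph of $F_t$ and on which edges are twisted. Two
choices remain for each clause, and they differ by negating both literals. All
$2^{|E|}$ choices are equally likely. Let $\mathcal A$ be the family of
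satisfiable choices. By Pajor's lemma, the conditional probability of
satisfiability is at most the probability that $\mathcal A$ shatters a uniformly
random set $S\subseteq E$.

Given a path or cycle and a literal of its initial variable, we can make the
choices along it so as to obtain a chain of implications starting at that
literal. The sign changes exactly at the twisted edges. Suppose that one
component of $S$ has two edge-disjoint cycles, each with an odd number of twisted
edges. Join them by a shortest path, of length zero if they meet. We can arrange
$\n a\leads a$ on the first cycle, $a\leads b$ on the path, and $b\leads\n b$ on
the second cycle. These clauses are unsatisfiable, so $S$ is not shattered.

Now remove the conditioning. The graph of $F_t$ has edge intensities
$2t\lambda_{uv}$, so $S$ has the law of $\Gamma_t$. Its edges are twisted
independently with probability $1/2$. Choose $\nu(S)$ edge-disjoint rich
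subgraphs and two edge-disjoint cycles in each. Independently for each subgraph,
both cycles have an odd number of twisted edges with probability $1/4$.
\end{proof}

\subsection{Packing and thinning}

\begin{lemma}\label{lem:pack}
For every $k$ there is a number $M_k$ such that every loopless multigraph
$\Gamma$ with $\nu(\Gamma)<k$ contains at most $M_k$ dumbbells.
\end{lemma}

\begin{proof}
In this proof we allow loops, and the kernel of a connected multigraph is taken
after repeatedly deleting leaves. We first recall from Erd\H os and
P\'osa~\cite{EP} that a connected multigraph of excess four is rich. Indeed, its
kernel has minimum degree at least three and at most eight vertices, so it has a
cycle of length at most four. Deleting the edges of that cycle leaves at least as
many edges as vertices, and hence another cycle.

We claim that for each $k$ there is $r_k$ such that every connected multigraph of
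excess $r\ge r_k$ has $\nu\ge k$. We may assume $r\ge4$ and pass to the kernel,
which has at most $2r$ vertices. A breadth-first search tree omits $r+1\ge5$
edges. Let $h$ be the least integer such that at least five omitted edges meet
the levels $0,\dots,h$. At most eight of the levels $0,\dots,h-1$ meet an omitted
edge. Each of the other levels in this range is followed by a level at least
twice as large. These other levels form at most nine runs, so
$h\le8+9\log_2(2r)$.

Take five omitted edges meeting the levels $0,\dots,h$, together with the tree
paths from their ends to the root. This is a connected subgraph of excess four,
hence rich, and it has $m=O(\log r)$ edges. Deleting these edges leaves at most
$m+1$ components, of total excess $r-m$. For large $r$, one of them has excess at
least $(r-m)/(m+1)$, which tends to infinity with $r$. The claim follows by
induction on $k$.

If $\nu(\Gamma)<k$, fewer than $k$ components of $\Gamma$ contain a dumbbell, and
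each has excess less than $r_k$. A dumbbell is a union of threads of the maximal
core in its component. We can therefore take $M_k=k2^{3r_k}$.
\end{proof}

The next lemma will carry information from the subcritical phase across the
threshold.

\begin{lemma}\label{lem:thin}
For every rate matrix, all $0<s<t$ and $\ell>0$, and all integers $j,k\ge1$,
\[
 \PP(\Gamma_s\text{ contains a dumbbell with at least $\ell$ edges})
 \le\PP\big(\nu(\Gamma_t)\ge k\big)^j+M_{jk}\,(s/t)^\ell .
\]
\end{lemma}

\begin{proof}
The van den Berg--Kesten inequality~\cite{BK} states that, for independent edges,
the probability that several increasing events occur on disjoint sets of edges is
at most the product of their probabilities. It applies to $\Gamma_t$: replace
each pair $uv$ by $N$ potential edges, each present with probability
$t\lambda_{uv}/N$, and let $N\to\infty$. Hence
$\PP(\nu(\Gamma_t)\ge jk)\le\PP(\nu(\Gamma_t)\ge k)^j$.

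If $\nu(\Gamma_t)<jk$, then $\Gamma_t$ has at most $M_{jk}$ dumbbells. Given
$\Gamma_t$, each of its edges belongs to $\Gamma_s$ independently with
probability $s/t$. A union bound over the dumbbells finishes the proof.
\end{proof}

\section{Generating functions and the resolvent}\label{sec:gf}

Throughout this section $t<1/\|\Lambda\|$ is fixed, and we write $A=t\Lambda$ and
$\Phi=\Phi(t)$. For a multigraph $H$, let
\[
 \hom(H)=\sum_{\varphi\colon V(H)\to\{1,\dots,n\}}\ \prod_{xy\in E(H)}
 A_{\varphi(x)\varphi(y)},
\]
and let $\inj(H)$ be the same sum over injective maps. When we sum over its
length, a path from $u$ to $v$ contributes the $(u,v)$ entry of
\[
 Q=\sum_{k\ge0}A^k,\qquad R=AQ,\qquad\text{or}\qquad M=AQA=R-A,
\]
according as its length is required to be at least $0$, $1$ or $2$. Since
$A_{uu}=0$, we have $g_u=R_{uu}=M_{uu}$. In particular,
\begin{equation}\label{eq:homPhi}
 \Phi=\sum_{a,b\ge2,\ c\ge0}\hom(H_{a,b,c}).
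\end{equation}

\subsection{Matrix inequalities}

The matrix $Q$ is positive definite and $M$ is positive semidefinite. Let $D$ be
the diagonal matrix with entries $\sqrt{g_u}$, and define
\begin{equation}\label{eq:eta}
 \rho_u=\sum_vA_{uv}^2,\qquad \Psi=\sum_u\rho_u^2=\Phi_4t^4,\qquad
 \kappa=\|D^{1/2}QD^{1/2}\|,\qquad \eta=\kappa\Phi+\sqrt{\Phi\Psi}.
\end{equation}
Equivalently, $\kappa=\|Q^{1/2}DQ^{1/2}\|$. The quantity $\eta$ will be our error
term. We have $A_{uv}^2\le\rho_u\le\min(1,g_u)$, and therefore
\begin{equation}\label{eq:small}
 \Psi\le\sum_ug_u\rho_u\le\sqrt{\Phi\Psi}\le\Phi .
\end{equation}

\begin{lemma}\label{lem:matrix}
For $j\ge1$, put $R_j=A(QD)^jQA$. Then, for all $u,v$:
\begin{enumerate}
\item[(i)] $M_{uv}\le\sqrt{g_ug_v}$ and $(R_j)_{uv}\le\kappa^j\sqrt{g_ug_v}$;
\item[(ii)] $g^{\mathsf T}(QD)^jQg\le\kappa^j\Phi$;
\item[(iii)] $\sqrt{g_u}\le\kappa\le2\Phi^{1/4}+\Phi^{1/2}$;
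\item[(iv)] $(Qg)_u\le(\kappa+\Phi^{1/2})\sqrt{g_u}$.
\end{enumerate}
\end{lemma}

\begin{proof}
In the positive semidefinite order,
\[
 0\preceq(QD)^jQ=Q^{1/2}\big(Q^{1/2}DQ^{1/2}\big)^jQ^{1/2}\preceq\kappa^jQ.
\]
This gives (ii), and also $0\preceq R_j\preceq\kappa^jM$. An entry of a positive
semidefinite matrix is at most the geometric mean of the two corresponding
diagonal entries, so (i) follows.

The diagonal entries of $D^{1/2}QD^{1/2}$ give the lower bound in (iii). For the
upper bound write $Q=(I+A)+M$. Since $g_u^2\le\Phi$, the matrix
$D^{1/2}(I+A)D^{1/2}$ has norm at most $2\Phi^{1/4}$. By (i), the squared
Frobenius norm of $D^{1/2}MD^{1/2}$ is
\begin{equation}\label{eq:frob}
 \sum_{u,v}\sqrt{g_ug_v}\,M_{uv}^2\le\sum_{u,v}g_uM_{uv}g_v\le\Phi .
\end{equation}
Finally, $(Qg)_u=g_u+(AQg)_u$. The Cauchy--Schwarz inequality for the inner
product defined by $Q$ gives $(AQg)_u\le\sqrt{M_{uu}\Phi}$, which proves (iv).
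\end{proof}

\subsection{Cores of excess two}

Bounding a diagram by operator norms of its pieces is familiar from mean-field
percolation, where a smallness hypothesis such as the triangle condition is
imposed~\cite{BCHSS}. Here Lemma~\ref{lem:matrix}(iii) removes the need for such
a hypothesis, because $\kappa$ is automatically small when $\Phi$ is.

\begin{lemma}\label{lem:two}
Let $W$ be the sum of $\hom(H)$ over the isomorphism classes of cores of excess
two. If $\Phi\le B$, then $W=O_B(\eta)$, with a constant depending only on $B$.
\end{lemma}

\begin{proof}
Note that $\kappa=O_B(1)$. We first treat cores of excess one carrying
$j\in\{1,2\}$ \emph{marks}. A mark is placed on a vertex $x$, and multiplies the
summand of $\hom$ by $\sqrt{g_{\varphi(x)}}$. Two marks may share a vertex. Let
$W_j$ be the total weight of all cores of excess one with all placements of $j$
marks. We claim that
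\begin{equation}\label{eq:marked}
 W_1+W_2=O_B(\eta).
\end{equation}
There are boundedly many ways to distribute and order the marks on the kernel. It
suffices to fix one of them and sum over the lengths and positions. A thread from
$u$ to $v$ then contributes $R_{uv}$ if its interior is unmarked, and
$(R_i)_{uv}$ if its interior carries $i\ge1$ marks. All these matrices have
nonnegative entries.

\emph{Marked dumbbells.} Regard marks on branch vertices as lying on the
connecting path. A cycle at $u$ with $i$ marks contributes at most $\kappa^ig_u$,
by Lemma~\ref{lem:matrix}(i). A connecting path with $i$ marks contributes
$(QD)^iQ$. By Lemma~\ref{lem:matrix}(ii), the total is at most $\kappa^j\Phi$.

\emph{Marked thetas.} A mark on a branch vertex costs a factor at most $\kappa$.
If two threads have interior marks, the total is at most
$\kappa^2\sum_{u,v}g_ug_vR_{uv}\le\kappa^2\Phi$. If exactly one thread does, the
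total is at most $\kappa^j$ times
\[
 \sum_{u,v}\sqrt{g_ug_v}\,R_{uv}^2
 \le2\sum_{u,v}\sqrt{g_ug_v}\,\big(A_{uv}^2+M_{uv}^2\big)
 \le2\sum_ug_u\rho_u+2\Phi\le4\Phi,
\]
by \eqref{eq:small} and \eqref{eq:frob}. If all marks are on branch vertices, the
total is at most $\kappa^{j-1}$ times
\[
 \sum_{u,v}\sqrt{g_u}\,R_{uv}^3
 \le4\sum_{u,v}\sqrt{g_u}\,\big(A_{uv}^3+M_{uv}^3\big)
 \le4\sum_ug_u\rho_u+4\kappa\Phi\le4\eta,
\]
where we used $A_{uv}\le\sqrt{g_u}$ and $M_{uv}^2\le g_ug_v$. This proves
\eqref{eq:marked}.

Now let $H$ be a core of excess two.

\textbf{First case.} Suppose $H$ has a closed thread. Removing it leaves a core
of excess one with a pendant path, possibly of length zero, attached at some
vertex $y$. Summing over the path and the closed thread gives the factor
$(Qg)_{\varphi(y)}$. By Lemma~\ref{lem:matrix}(iv), these cores contribute
$O_B(W_1)$.

\textbf{Second case.} Suppose $H$ has a thread of length at least two which has
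distinct ends $x,y$ and lies on a cycle. Removing it leaves a core of excess one.
Summing over the thread gives
$M_{\varphi(x)\varphi(y)}\le\sqrt{g_{\varphi(x)}g_{\varphi(y)}}$. These cores
contribute at most $W_2$.

\textbf{Third case.} Suppose neither case applies. Then every thread lies on a
cycle. Otherwise its removal would leave two cores of total excess one; one of
them would be a cycle, and hence a closed thread of $H$. So all threads are
single edges, and $H$ has minimum degree at least three. There are four such
cores: a quadruple edge, a triangle with two sides doubled, a quadrilateral with
two opposite sides doubled, and $K_4$.

Since $A_{uv}\le1$, each of the first two has $\hom(H)\le\Psi$, and the third has
$\hom(H)\le\rho^{\mathsf T}A\rho\le\Psi$. The edges of $K_4$ split into two paths
of length three, so the Cauchy--Schwarz inequality gives
\[
 \hom(K_4)\le\sum_{a,b,c,d}A_{ab}^2A_{bc}^2A_{cd}^2
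 \le\rho^{\mathsf T}A\rho\le\Psi .
\]
As $\Psi\le\eta$, the lemma follows from \eqref{eq:marked}.
\end{proof}

\section{Asymptotics of the transition}\label{sec:asymp}

\subsection{The structure of the first contradictory components}

A \emph{set of shapes} is a set $\mathcal S$ of triples $(a,b,c)$, with
$a,b\ge2$ and $c\ge0$, that is closed under exchanging $a$ and $b$. Let
$\Phi_{\mathcal S}$ be the corresponding part of the sum \eqref{eq:homPhi}. The
shapes with $k$ edges give $\Phi_kt^k$, and the non-cubic shapes give
$\sum_ug_u^2$.

\begin{theorem}\label{thm:poisson}
Let $\Lambda$ be any rate matrix, suppose that $\Phi=\Phi(t)\le B$, and let
$\eta$ be given by \eqref{eq:eta}. With probability $1-O_B(\eta)$, all
contradictory components of $F_t$ are contradictory dumbbells. For every set of
shapes $\mathcal S$, the number of contradictory components with shape in
$\mathcal S$ is within total variation distance $O_B(\eta)$ of the Poisson law
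$\Po(\Phi_{\mathcal S}/16)$. In particular,
\[
 \PP(F_t\text{ is satisfiable})=e^{-\Phi/16}+O_B(\eta).
\]
The number of dumbbells in $\Gamma_t$ is within distance $O_B(\eta)$ of
$\Po(\Phi/8)$. The implied constants depend only on $B$.
\end{theorem}

\begin{proof}
Let $H$ have $k$ edges and a prescribed sign pattern. Each clause on $x_u,x_v$
has intensity $A_{uv}/2$, so the expected number of embeddings of this signed
multigraph in $F_t$ is $2^{-k}\inj(H)$.

A core of excess two has at most $2^{k+12}$ sign patterns that make it a knot:
there are two choices at each vertex of degree two, and the degrees of the branch
vertices add up to at most $12$. By Lemma~\ref{lem:two},
\begin{equation}\label{eq:knots}
 \EE(\text{number of knots of excess two in }F_t)\le2^{12}W=O_B(\eta).
\end{equation}
Lemma~\ref{lem:one} now gives the first assertion. It also reduces the second to
a Poisson approximation for the number $N$ of contradictory dumbbells with shape
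in $\mathcal S$.

Each dumbbell is the image of eight embeddings of the graphs $H_{a,b,c}$,
obtained by ordering its two cycles and directing each. By Lemma~\ref{lem:one},
\[
 m:=\EE N=\frac1{16}\sum_{(a,b,c)\in\mathcal S}\inj(H_{a,b,c}).
\]
A non-injective map of nonzero weight identifies two non-adjacent vertices of the
dumbbell. Merging them produces a core of excess two. Each such core arises in
boundedly many ways, since the dumbbell is recovered by splitting a branch
vertex. Hence
\begin{equation}\label{eq:mean}
 m=\Phi_{\mathcal S}/16+O(W).
\end{equation}

We now use the Chen--Stein method. For every set $U$ of nonnegative integers,
there is a function $f$ with $|f|\le1$ such that
$mf(i+1)-if(i)=\mathbf 1_U(i)-\Po(m)(U)$ for all $i\ge0$; see
\cite[Lemma~1.1.1]{BHJ}. For a dumbbell $K$ counted by $N$, let $N_K$ be the
value of $N$ after the clauses of $K$ are deleted. The multivariate Mecke
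formula~\cite[Chapter~4]{LP} says that, when we sum over tuples of distinct
points of a Poisson process, the remaining points are distributed as the original
process. Thus $m\,\EE f(N+1)=\EE\sum_Kf(N_K+1)$, and
\[
 \big|\PP(N\in U)-\Po(m)(U)\big|
 =\Big|\EE\sum_K\big(f(N_K+1)-f(N)\big)\Big|.
\]
A summand vanishes unless $K$ shares a clause with another contradictory dumbbell
$K'$. In that case $K\cup K'$ is a knot, so by Lemma~\ref{lem:grow} the dumbbell
$K$ lies in a knot of excess two. Each such knot contains at most $2^6$
dumbbells. By \eqref{eq:knots}, the right-hand side is $O_B(\eta)$. The distance
between two Poisson laws is at most the difference of their means, so
\eqref{eq:mean} completes the proof for $F_t$.

For $\Gamma_t$ the same argument applies with cores in place of knots. The
expected number of embeddings of $H$ is now $\inj(H)$, so $1/16$ becomes $1/8$.
\end{proof}

\begin{corollary}[The subcritical phase]\label{cor:sub}
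Suppose that $\Phi\to0$ and $\Psi=o(\Phi)$. Then
\[
 \PP(F_t\text{ is unsatisfiable})\sim\Phi/16 .
\]
Conditionally on unsatisfiability, with high probability there is exactly one
contradictory component, and it has excess one. Its number of clauses has the law
$(\Phi_kt^k/\Phi)_{k\ge4}$, up to $o(1)$ in total variation. Its kernel is cubic
with probability $1-\sum_ug_u^2/\Phi+o(1)$.
\end{corollary}

\begin{proof}
Lemma~\ref{lem:matrix}(iii) gives $\kappa\to0$, so $\eta=o(\Phi)$. Apply
Theorem~\ref{thm:poisson}, whose error is uniform in $\mathcal S$.
\end{proof}

In the uniform model with $t=1-\eps$, $\eps\to0$ and $n\eps^3\to\infty$, we have
$g_u\sim1/(n\eps)$ and $\Phi\sim1/(n\eps^3)$. The corollary then gives the
independent-clause form of \eqref{eq:kim} and the cubic kernel of~\cite{Dovgal}.

\subsection{The probability of unsatisfiability}

Theorem~\ref{thm:poisson} loses its precision when $\Psi$ is comparable with
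$\Phi$. In that case very small contradictions supply the missing lower bound.

\begin{lemma}\label{lem:witness}
There are absolute constants $c_0,c_1\in(0,1)$ such that, whenever
$\Phi(t)\le c_0$, each of the following events has probability at least
$c_1\Phi(t)$:
\begin{enumerate}
\item[(i)] $F_t$ contains a contradictory dumbbell or an unsatisfiable set of
four clauses;
\item[(ii)] $\Gamma_t$ contains a dumbbell or a quadruple edge.
\end{enumerate}
\end{lemma}

\begin{proof}
By Theorem~\ref{thm:poisson} with $B=1$ and Lemma~\ref{lem:matrix}(iii), if $c_0$
is small enough then both probabilities are at least
$\Phi/64-C_1\sqrt{\Phi\Psi}$, with $C_1$ absolute. This is at least $\Phi/128$
unless $\Psi\ge\Phi/(128C_1)^2$. It remains to bound both probabilities below by
a constant multiple of $\Psi$.

Write $F_t$ as the union of two independent copies $F',F''$ of $F_{t/2}$. Let
$E_u$ be the event that $F'$ contains $(x_u\lor x_v)$ and $(x_u\lor\n x_v)$ for
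some $v$. A particular $v$ works with probability
$p_{uv}=(1-e^{-A_{uv}/4})^2\asymp A_{uv}^2$, independently of the others. Since
$\rho_u\le1$, we get $p_u:=\PP(E_u)\asymp\rho_u$. For $u\ne v$, treating the pair
$\{u,v\}$ separately gives
\[
 \PP(E_u\cap E_v)\le p_up_v+2p_{uv}.
\]
Define $E'_u$ in the same way, with $F''$ and $\n x_u$ in place of $F'$ and
$x_u$. Let $X$ count the indices $u$ for which both $E_u$ and $E'_u$ hold. Then
$\EE X=\sum_up_u^2\asymp\Psi$, and
\[
 \EE X^2\le\EE X+2(\EE X)^2+8\sum_{u,v}p_{uv}^2=O(\Psi).
\]
Hence $\PP(X>0)\ge(\EE X)^2/\EE X^2$ is at least a constant multiple of $\Psi$.
If $X>0$, there are four clauses that cannot be satisfied together.

For (ii), split $\Gamma_t$ into two independent copies of $\Gamma_{t/2}$. Let
$E_u$ and $E'_u$ be the events that $u$ lies on a double edge in the first and in
the second copy. The same estimates hold, and $X>0$ yields a copy of $H_{2,2,0}$
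or a quadruple edge.
\end{proof}

\begin{theorem}\label{thm:order}
There are absolute constants $0<c<1<C$ such that, for every rate matrix and every
$t>0$,
\[
 c\min(1,\Phi(t))\le\PP(F_t\text{ is unsatisfiable})\le C\min(1,\Phi(t)).
\]
The same bounds hold for $\PP(\sigma\le t)$.
\end{theorem}

\begin{proof}
For $\Phi(t)\le c_0$, the lower bounds follow from Lemma~\ref{lem:witness}. For
later times they follow by monotonicity, with $c=c_0c_1$.

For the upper bounds we may assume $\Phi\le1$. Then $\eta\le4\Phi$, and
Theorem~\ref{thm:poisson} gives the bound for $F_t$. A rich multigraph contains
two cycles and a path joining them, possibly of length zero, which are pairwise
edge-disjoint. By \eqref{eq:homPhi}, the expected number of such configurations
in $\Gamma_t$ is at most $\Phi$.
\end{proof}

\subsection{The critical window}

Theorem~\ref{thm:order} does not say when satisfiability becomes unlikely. Even
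$\Phi(t)=\infty$ is not sufficient for that: in the uniform model
$\Phi(1)=\infty$, while the probability of satisfiability at $t=1$ tends to about
$0.906$~\cite{Rav}. Nevertheless, the behaviour of $\Phi$ below $t_*$ determines
the width of the whole transition.

\begin{theorem}\label{thm:window}
For every sequence of rate matrices and every positive sequence $w_n\to0$, the
following are equivalent.
\begin{enumerate}
\item[(a)] The sequence $w_n$ is a width for the time $\tau$ at which the formula
becomes unsatisfiable.
\item[(b)] The sequence $w_n$ is a width for the time $\sigma$ at which the
multigraph acquires a rich component.
\item[(c)] $\Phi(t_*e^{-K_nw_n})\to0$ whenever $K_n\to\infty$.
\item[(d)] Whenever $\ell_n=o(1/w_n)$, with high probability $F_{t_*}$ has no
unsatisfiable subformula with at most $\ell_n$ clauses.
\end{enumerate}
When they hold, $t_*$ is a centre for both $\tau$ and $\sigma$. In particular,
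for every $K_n\to\infty$, the formula $F_t$ is satisfiable with high probability
at $t=t_*e^{-K_nw_n}$, and unsatisfiable with high probability at
$t=t_*e^{K_nw_n}$.
\end{theorem}

\begin{proof}
\emph{(c) implies (a) and (b), with centre $t_*$.} Let $K_n\to\infty$. By
Theorem~\ref{thm:order}, both $\tau$ and $\sigma$ exceed $t_*e^{-K_nw_n}$ with
high probability. For the other side, put
\[
 t=t_*e^{K_nw_n},\qquad \ell=\frac1{\sqrt{K_n}\,w_n},
\]
and choose $s<t_*$ with $\Phi(s)=c_0$. By (c), the expected number of dumbbells
in $\Gamma_s$ with fewer than $\ell$ edges is at most
\[
 \sum_{k<\ell}\Phi_kt_*^k\le e\,\Phi(t_*e^{-1/\ell})\to0 .
\]
The expected number of quadruple edges is at most
$\Phi_4t_*^4\le e^4\Phi(t_*/e)$. This also tends to zero, by (c) applied to the
sequence $1/w_n$. By Lemma~\ref{lem:witness}, the multigraph $\Gamma_s$ therefore
contains a dumbbell with at least $\ell$ edges with probability at least
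$c_0c_1-o(1)$.

On the other hand, $(s/t)^\ell\le e^{-\sqrt{K_n}}\to0$. For fixed $j$ and $k$,
Lemma~\ref{lem:thin} gives
\[
 \liminf_{n\to\infty}\PP\big(\nu(\Gamma_t)\ge k\big)\ge(c_0c_1)^{1/j}.
\]
Since $j$ and $k$ are arbitrary, $\nu(\Gamma_t)\to\infty$ in probability. Thus
$\sigma\le t$ with high probability, and by Lemma~\ref{lem:shatter} the same is
true of $\tau$. As this holds for every $K_n\to\infty$, both
$\log(\tau/t_*)/w_n$ and $\log(\sigma/t_*)/w_n$ are tight.

\emph{Each of (a) and (b) implies (c).} The two proofs are identical, so assume
(a), with centres $a_n$. By tightness and Theorem~\ref{thm:order}, there is a
constant $K$ such that
\[
 \Phi(a_ne^{-Kw_n})\le\frac1{4C},\qquad \Phi(a_ne^{Kw_n})\ge\frac1{2C}.
\]
The coefficients of $\Phi$ are nonnegative, so $x\mapsto\log\Phi(e^x)$ is convex,
with the value $+\infty$ allowed. It follows that
$\Phi(a_ne^{(2i+1)Kw_n})\ge2^i/(2C)$ for all $i\ge0$. Hence
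$t_*\le a_ne^{K'w_n}$ for a constant $K'$. For $K_n\to\infty$ we obtain
$\PP(\tau\le t_*e^{-K_nw_n})\to0$, and Theorem~\ref{thm:order} gives (c).

\emph{(c) implies (d).} We may assume $\ell_n\ge1$. Given $F_{t_*}$, any fixed
set of at most $\ell_n$ of its clauses has already arrived by time
$t_*e^{-1/\ell_n}$ with probability at least $1/e$. So the probability that
$F_{t_*}$ has an unsatisfiable subformula of this size is at most
\[
 e\,\PP(\tau\le t_*e^{-1/\ell_n})\le eC\,\Phi(t_*e^{-1/\ell_n})\to0 .
\]

\emph{(d) implies (c).} Suppose that $K_n\to\infty$ and that
$\Phi(t_*e^{-K_nw_n})\ge\gamma$ along a subsequence, where $0<\gamma\le c_0$.
Along it, choose $s\le t_*e^{-K_nw_n}$ with $\Phi(s)=\gamma$. Put
$\ell_n=\max(4,1/(\sqrt{K_n}\,w_n))$, which is $o(1/w_n)$. The expected number of
contradictory dumbbells in $F_s$ with more than $\ell_n$ clauses is at most
\[
 \sum_{k>\ell_n}\Phi_ks^k\le(s/t_*)^{\ell_n}\le e^{-\sqrt{K_n}}\to0 .
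\]
By Lemma~\ref{lem:witness}, the formula $F_s\subseteq F_{t_*}$ has an
unsatisfiable subformula with at most $\ell_n$ clauses with probability at least
$c_1\gamma-o(1)$. This contradicts (d).
\end{proof}

\begin{remark}\label{rem:signs}
Some assumption on the signs is necessary. Take one long contradictory dumbbell,
give one of its clauses rate $1$ and the others a huge rate, and give every other
clause rate $0$. All contradictions are then long. Yet $\tau$ is close to an
exponential variable, so the threshold is not sharp.
\end{remark}

\begin{corollary}\label{cor:universal}
For any sequence of rate matrices, put
\[
 \delta_n=\|\Lambda\|^{-4}\sum_u\Big(\sum_v\lambda_{uv}^2\Big)^2,
 \qquad \eps_*=1-t_*\|\Lambda\|.
\]
The threshold is sharp if and only if $\delta_n\to0$, and in that case
$\delta_n^{1/3}$ is a width. Every width $w_n$ satisfies
\[
 \tfrac13n^{-1/3}\le\eps_*=O(w_n).
\]
In particular, $1/\|\Lambda\|$ is a centre for every width, and no window has
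order smaller than $n^{-1/3}$.
\end{corollary}

\begin{proof}
Rescale time so that $\|\Lambda\|=1$. Let $\psi$ be a nonnegative unit
eigenvector for the eigenvalue $1$. Then $Q\succeq\psi\psi^{\mathsf T}/(1-t)$ and
$g_u\ge t^2\psi_u^2/(1-t)$. H\"older's inequality gives
$\sum_u\psi_u^3\ge n^{-1/2}$, so
\[
 \Phi(t)\ge\frac{t^4}{n(1-t)^3}.
\]
Taking $t=t_*$ gives $\eps_*\ge\frac13n^{-1/3}$.

For $s<t<1$, comparing eigenvalues gives $Q(s)\succeq\frac{1-t}{1-s}Q(t)$, and
hence $g_u(s)\ge(s/t)^2\frac{1-t}{1-s}g_u(t)$. Since $Q(s)$ has nonnegative
entries,
\[
 \Phi(s)\ge\Big(\frac st\Big)^4\Big(\frac{1-t}{1-s}\Big)^3\Phi(t).
\]
In particular $\Phi(t_*e^{-\eps_*})\ge e^{-4}/8$. By
Theorem~\ref{thm:window}(c), every width satisfies $\eps_*=O(w_n)$.

If the threshold is sharp, it follows that $t_*\to1$. Also
$\delta_nt_*^4\le e^4\Phi(t_*/e)\to0$, so $\delta_n\to0$. Conversely,
$\|Q\|=1/(1-t)$ gives $g_u\le\rho_u/(1-t)$, and hence
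$\Phi(t)\le\delta_n/(1-t)^3$. If $\delta_n\to0$, condition (c) therefore holds
with $w_n=\delta_n^{1/3}$.
\end{proof}

In the uniform model $\delta_n\sim1/n$. The two bounds then meet, and we recover
the order $n^{-1/3}$ found in~\cite{BBCKW}.

\subsection{Some geometries}

Suppose that $\Lambda$ is invariant under a transitive group of permutations of
the variables. Normalise its row sums to $1$, so that $t$ is again the clause
density. If $\theta_1,\dots,\theta_n$ are its eigenvalues, then all $g_u$ equal
\[
 g(t)=\frac1n\sum_{i=1}^n\frac{t^2\theta_i^2}{1-t\theta_i},
 \qquad\text{and}\qquad \Phi(t)=\frac{n\,g(t)^2}{1-t}.
\]

\begin{corollary}[Transitive rates]\label{cor:trans}
Suppose that $\Lambda$ is transitive with row sums $1$, and that
$\sum_v\lambda_{1v}^2=o(n^{-1/2})$. Then the window is centred at density $1$,
and its order is the solution $\eps_*$ of
\[
 n\,g(1-\eps_*)^2=\eps_* .
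\]
If moreover $n\eps_*^3\to\infty$, then
\[
 \sup_{t>0}\big|\PP(F_t\text{ is satisfiable})-e^{-\Phi(t)/16}\big|\to0 .
\]
\end{corollary}

\begin{proof}
By Corollary~\ref{cor:universal}, we have $\eps_*\to0$, and no sequence
$o(\eps_*)$ is a width. The function $(1-t)\Phi(t)$ is increasing. Thus
$\Phi(t_*e^{-x})\le\eps_*/(1-e^{-x})$ for $x>0$, and $\eps_*$ is a width by
Theorem~\ref{thm:window}.

Fix $B>1$ and consider the times with $1/B\le\Phi(t)\le B$. The same monotonicity
gives $\eps_*/B\le1-t\le B\eps_*$. Furthermore,
\[
 \kappa^4=\frac{g^2}{(1-t)^4}=\frac{\Phi}{n(1-t)^3},
 \qquad \Psi\le ng^2=(1-t)\Phi .
\]
If $n\eps_*^3\to\infty$, then $\eta\to0$ uniformly over these times, and
Theorem~\ref{thm:poisson} applies. The remaining times are handled by
monotonicity, on letting $B\to\infty$.
\end{proof}

\begin{example}[Tori]
Fix $d\ge1$. Place the variables on $(\mathbb Z/N\mathbb Z)^d$, where $n=N^d$.
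Let $\lambda_{uv}=1/\Delta$ if $0<\|u-v\|_\infty\le L$ and $\lambda_{uv}=0$
otherwise, where $2L+1\le N$ and $\Delta=(2L+1)^d-1$. The threshold is sharp
exactly when $\Delta/\sqrt n\to\infty$, which we assume.

The eigenvalues $\theta(\xi)$ are indexed by
$\xi\in(2\pi/N)\mathbb Z^d\cap(-\pi,\pi]^d$. They satisfy the standard bounds for
spread-out walks (see~\cite{vdHS}): $1-\theta(\xi)\asymp\min(1,L^2|\xi|^2)$, and
$\theta(\xi)$ is bounded away from $-1$. Also
$n^{-1}\sum_\xi\theta(\xi)^2=1/\Delta$. Summing $\theta(\xi)^k$ separately over
$|\xi|\le1/L$ and $|\xi|>1/L$ gives
\begin{equation}\label{eq:return}
 (\Lambda^k)_{uu}=O\big(n^{-1}+\Delta^{-1}k^{-d/2}\big),\qquad k\ge2,
\end{equation}
with a matching lower bound for even $k$. So for $\eps\le1/2$,
\[
 g(1-\eps)\asymp\frac1{n\eps}+\frac1\Delta\sum_{k\ge2}\frac{(1-\eps)^k}{k^{d/2}}.
\]
By Corollary~\ref{cor:trans}, the window has order
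\[
 \eps_*\asymp n^{-1/3}+
 \begin{cases}
  \sqrt n/\Delta, & d=1,\\
  (n/\Delta^2)\log^2(\Delta^2/n), & d=2,\\
  n/\Delta^2, & d\ge3.
 \end{cases}
\]
Thus the classical exponent persists down to $\Delta\asymp n^{5/6}$ in dimension
one, and down to $\Delta\asymp n^{2/3}$ in dimensions at least three.

Now let $d\ge2$ and $n\eps_*^3\to\infty$. For $\eps\asymp\eps_*$ we have
$1/(n\eps)=o(g(1-\eps))$, and \eqref{eq:return} gives
$\eps g'(1-\eps)=o(g(1-\eps))$. Hence $\Phi(1-x\eps_*)\to1/x$ for fixed $x>0$.
The whole transition curve is then explicit:
\[
 \PP(F_{1-x\eps_*}\text{ is satisfiable})\to\exp\Big(-\frac1{16x}\Big),
 \qquad x>0.
\]
In contrast with the uniform model, the formula is unsatisfiable with high
probability at density exactly $1$.
\end{example}

\begin{example}[Product rates]
Let $\lambda_{uv}=y_uy_v$ for $u\ne v$, where $y_u\ge0$, $\sum_uy_u^2=1$ and
$\max_uy_u\to0$. This is the independent-clause form of the sharp case
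in~\cite{FR}. Put
\[
 w_n=\Big(\sum_uy_u^3\Big)^{2/3},\qquad b_n=w_n^{-2}\sum_uy_u^4\le1 .
\]
The matrix $I-t\Lambda$ is a rank-one perturbation of a diagonal matrix. For
$t=1-xw_n$ with $x>0$ fixed, inverting it gives
$Q_{uv}=(1+o(1))(\mathbf 1_{u=v}+y_uy_v/(xw_n))$ and
$g_u=(1+o(1))y_u^2/(xw_n)$, uniformly in $u,v$. Therefore
\[
 \Phi(1-xw_n)\sim x^{-3}+b_nx^{-2}.
\]
By Theorem~\ref{thm:window}, the window is centred at $t=1$ and has order $w_n$.

The term $b_nx^{-2}$ comes from the non-cubic shapes. If $y_u$ is proportional to
$u^{-\alpha}$ with $1/3<\alpha<1/2$, then $b_n$ has a positive limit. Let
$x\to\infty$ slowly enough. Corollary~\ref{cor:sub} shows that the contradictory
component of an unsatisfiable formula then has a \emph{non-cubic} kernel with
high probability.
\end{example}

\section{Conclusions and open problems}\label{sec:open}

For independent clauses with unbiased signs, the similarity between 2-SAT and
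random graphs holds in every geometry. The first contradiction and the first rich
component are governed by the same series $\Phi$, and they have the same critical
time and the same widths. Where the Poisson approximation applies, they differ
only in the constant, which is $1/16$ for formulae and $1/8$ for dumbbells in
multigraphs.

We obtain the limit law only where $\eta\to0$. This excludes the interior of the
window of the uniform model, where the law is known from~\cite{Rav}.

\begin{problem}
Which rates have the same limit law as the uniform model? On a torus of dimension
at least three, what is the law when $\Delta$ is a constant multiple of
$n^{2/3}$?
\end{problem}

Above the window we prove that the probability of satisfiability tends to zero,
but the packing argument gives no useful rate. In the uniform model the rate is
$\exp(-\Theta(\mu^3))$~\cite{BBCKW}.

\begin{problem}
Is there an explicit function of $t\Lambda$ that equals
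$-\log\PP(F_t\text{ is satisfiable})$ up to absolute constant factors, for all
$t$?
\end{problem}

Both Lemma~\ref{lem:shatter} and the symmetry of the resolvent rely on the signs
being unbiased. Remark~\ref{rem:signs} shows that this assumption cannot simply
be dropped.

\begin{problem}
Suppose that the four rates on each pair of variables agree up to a bounded
factor. Is the width of the window still determined by the size of the shortest
contradictions?
\end{problem}

\end{document}
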